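# Sharp Bayes Consistency and Minimax Rates for Volume-Regularized Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Rosenberg and Sclaroff estimate the conditional label probability by balancing a $k$-nearest neighbor data term against $\lambda$ times the volume of the estimator's graph. Their consistency proof needs $k\to\infty$, whereas their implementation takes $k=1$. We determine exactly when the method is consistent. With $m$ samples in dimension $N$, it is Bayes consistent for every distribution with a feature density if and only if $\lambda\to0$, $k/m\to0$ and $k+\lambda m^{1/N}\to\infty$, and the convergence is then almost sure. The same criterion governs the volume gradient flow stopped at time $\lambda$. For $N\ge3$ and densities bounded above and below, the penalized estimator with $k=1$ has squared error $O((\log m/m)^{1/N})$ when the true graph has bounded volume. This is minimax optimal, including the logarithm, and polynomially smaller than the error of the nearest neighbor average for any choice of $k$.

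**Keywords:** plug-in classifier, volume penalty, nearest neighbors, geometric flow, Bayes consistency, minimax rate

## 1. Introduction

Let $(x_1,y_1),(x_2,y_2),\dots$ be independent draws from a distribution $P$ on $\mathcal X\times\{1,-1\}$, where $\mathcal X=[0,1]^N$. The first $m$ draws form the training set. We assume throughout that the features have a Lebesgue density $p$, and we write $\eta(x)=P(y=1|x)$. An estimator $f$ of $\eta$ gives the classifier $h_f=\operatorname{sign}(f-\frac12)$, whose risk exceeds the Bayes risk by
$$\mathcal E(f)=\int_{\mathcal X}|2\eta-1|\,\mathbb 1_{h_f\ne h_\eta}\,p\,dx .$$

Bai, Rosenberg and Sclaroff (2015) regard the graph of $f$ as a hypersurface and penalize its geometry, using in practice its volume. Their Theorem 3 asserts Bayes consistency. Its proof assumes that $\eta$ is smooth, that $p$ is continuous, that the flow reaches a global minimizer, and that $k\to\infty$ with $k/m\to0$.

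Under the last assumption the nearest neighbor average is already consistent (Stone, 1977). Their theorem therefore says that a small geometric penalty does no harm. It does not say whether the penalty can remove overfitting. That question arises for $k=1$, the value used in their experiments. The same authors ask for convergence rates, and note that their simplified algorithm, which smooths an overfitted initial graph, might not be consistent.

Our contributions are the following.

1. We give a necessary and sufficient condition on $(k,\lambda)$ for consistency, with no regularity assumption on $p$ or $\eta$ (Theorem 1). For fixed $k$ it reads $m^{-1/N}\ll\lambda\ll1$.
2. We show that the same condition is necessary and sufficient for the stopped volume flow that underlies the simplified algorithm (also Theorem 1).
3. For $N\ge3$ we prove oracle inequalities for both estimators (Theorem 2). With $k=1$ and a single choice of $\lambda$, the penalized estimator is minimax optimal up to constants over a whole scale of classes (Theorem 3).
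4. We extend consistency and the oracle inequality to approximate minimizers of the nonconvex multi-class penalty (Theorem 4).

Appendix A collects notation. Appendices B and C prove the steps used in the main text.

## 2. Related Work

The multi-class sequel of Bai, Rosenberg, Wu and Sclaroff (2016) also has a consistency theorem, again under an initialization assumption. The work closest to Theorem 1 is García Trillos and Murray (2017). They penalize empirical risk by total variation on a neighborhood graph of radius $\varepsilon$, where $\varepsilon\gg(\log m/m)^{1/N}$ for $N\ge3$. They prove consistency for $\varepsilon\ll\lambda\ll1$ and overfitting for $\lambda\ll\varepsilon$. Their assumptions include a continuous density bounded above and below, an almost everywhere continuous $\eta$, and a Bayes set of finite perimeter. Our estimators are different. Our criterion needs none of these assumptions, contains no logarithm, and decides every parameter sequence, including those at the critical scale. Kontorovich and Weiss (2015) make the one nearest neighbor rule consistent by another device, margin regularization.

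For rates, the closest work is Hu, Green and Tibshirani (2022). They estimate bounded functions of bounded variation from scattered real-valued observations, and obtain the squared error $m^{-1/N}$ up to logarithms. Related results, also with logarithmic gaps, are due to Padilla et al. (2020) for nearest neighbor graphs and del Álamo, Li and Munk (2021) for white noise. The exponents in Theorem 3 appear in density estimation in Goldenshluger and Lepski (2014), and the weakness of linear smoothers on total variation classes was shown by Sadhanala, Wang and Tibshirani (2016). The point of Theorem 3 is that the geometric estimator with one neighbor loses nothing, not even a logarithm.

Several of our tools are borrowed. Measuring noise in the norm dual to total variation follows Meyer (2001). Combining an interpolation inequality with energy dissipation is in the spirit of Giga and Kohn (2011). Truncating neighborhoods and then using bounded differences is the classical route to strong consistency (Devroye, Györfi and Lugosi, 1996). Our lower bound is a standard sparse construction with Fano's inequality.

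## 3. The Geometric Estimators

Norms and inner products refer to Lebesgue measure on $\mathcal X$, and $\|\cdot\|$ is the $L^2$ norm.

### 3.1. The distance penalty

Put $z_i=(1+y_i)/2$. Let $V_i$ be the set of $x\in\mathcal X$ having $x_i$ among their $k$ nearest training points, with ties broken by index. Define
$$g=\frac1k\sum_{i=1}^m z_i\mathbb 1_{V_i},\qquad Mh=\frac1k\sum_{i=1}^m h(x_i)\mathbb 1_{V_i}.$$
The distance penalty is $\frac12\|f-g\|^2$. The factor $\frac12$ only rescales $\lambda$.

### 3.2. The geometric penalty

The graph of a smooth $f$ has volume $\Omega(f)=\int\sqrt{1+|\nabla f|^2}\,dx$. For $f\in L^2$ of bounded variation (BV), $\Omega(f)$ is the mass of the vector measure $(dx,Df)$ on the open cube, and $TV(f)$ is the mass of $Df$. Both are $+\infty$ for other $f$.

We use standard facts about BV functions (Ambrosio, Fusco and Pallara, 2000). The functional $\Omega$ is convex, and it is the lower semicontinuous envelope in $L^2$ of its restriction to smooth functions. It does not increase under truncation, and
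$$\max\{1,TV(f)\}\le\Omega(f),\qquad \Omega(f+h)\le\Omega(f)+TV(h).$$

For dyadic $\ell\in\{1,\frac12,\frac14,\dots\}$, let $\Pi_\ell$ average a function over each dyadic cube of side $\ell$. Let $\Pi_0$ be the identity. The Poincaré inequality on cubes gives
$$\|F-\Pi_\ell F\|_1\le\sqrt N\,\ell\,TV(F).\tag{1}$$

### 3.3. The two flows

The *penalized estimator* $J_\lambda g$ is the unique minimizer of
$$\mathcal P(f)=\tfrac12\|f-g\|^2+\lambda\Omega(f).$$
The *stopped estimator* is $S_\lambda g=v_\lambda$, where $v_0=g$ and $-\dot v_t\in\partial\Omega(v_t)$. For smooth functions this equation is $\dot v=\operatorname{div}(\nabla v/\sqrt{1+|\nabla v|^2})$ with Neumann boundary conditions. We set $J_0g=S_0g=g$.

These are continuum versions of Algorithms 1 and 2 of Bai et al. (2015). We take gradients in $L^2(dx)$, and we omit their grid, their smoothing cutoff, and the inverse distance factor that replaces the cutoff in their Appendix C.

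By the theory of convex gradient flows (Brezis, 1973), $v_t$ exists and is unique. It is continuous in $L^2$ on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, where $\Omega(v_t)$ is finite and nonincreasing. The maps $J_\lambda$ and $S_\lambda$ are $1$-Lipschitz on $L^2$, and $S_\lambda g=\lim_n(J_{\lambda/n})^ng$. Truncation shows that if $g$ takes values in a closed interval, then so does $J_\lambda g$, and hence so does $S_\lambda g$.

Fix deterministic sequences $1\le k=k_m\le m$ and $\lambda=\lambda_m\ge0$, and let $u=u_m$ be either estimator. An *output* is any estimator $f_m$ with $\|f_m-u_m\|\le\varepsilon_m$ for a deterministic sequence $\varepsilon_m\to0$. Since $\mathcal P$ is strongly convex, its gradient flow from any $[0,1]$-valued function is within $e^{-T}$ of $J_\lambda g$ at time $T$. Running that flow for a time $T_m\to\infty$ therefore gives an output.

### 3.4. Extension to several classes

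For $K$ classes, replace $z_i$ by the indicator vector of the label, so that $g$ and $\eta$ take values in $[0,1]^K$. For smooth $f:\mathcal X\to[0,1]^K$ put
$$\Omega_K(f)=\int\sqrt{\det(I+Df^{T}Df)}\,dx,\qquad \mathcal P_K(f)=\tfrac12\|f-g\|^2+\lambda\Omega_K(f).$$
The classifier is $\arg\max_jf^j$. Although $\Omega_K$ is not convex in general, we only need the inequalities $\Omega_K(f)\ge\max\{1,TV(f^j)\}$.

## 4. Consistency Analysis

For bounded $k$, the function $g$ generally does not converge to $\eta$. Its averages over cubes much larger than $m^{-1/N}$ do converge, and the volume term suppresses oscillations at scales below $\lambda$. The following steps, proved in Appendix B, make this precise.

**Step 1 (removal of oscillations).** *Let $g$ be any measurable function with values in a compact interval $I$, and let $\phi,\psi:\mathcal X\to[0,1]$. Assume one of the following:*

- *(local case) $I=[0,1]$, the functions $\phi,\psi$ are Lipschitz, and $\Gamma=\int(\psi+\psi|\nabla\phi|+|\nabla\psi|)$;*
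- *(global case) $\psi\equiv1$ and $\Gamma=\Omega(\phi)<\infty$.*

*Write $E(f)=\int\psi(f-\phi)^2$.*

*(a) Both estimators satisfy $E(u)\le E(g)+4\lambda\Gamma$.*

*(b) Let $B\ge0$ and $0<\beta\le\lambda$. Suppose that $\langle g-\phi,F\rangle\le B+\beta\,TV(F)$ for all $F=\psi(f-\phi)$ with $f$ an $I$-valued BV function. Then*
$$E(J_\lambda g)\le B+2\lambda\Gamma,\qquad E(S_\lambda g)\le B+4\lambda\Gamma+(\beta/\lambda)^2E(g).$$

**Step 2 (convergence of local averages).** *Let $\chi=\mathbb 1_{p>0}$, and let each $\ell_m$ be dyadic or zero. If $k/m\to0$ and $k+m\ell_m^N\to\infty$, then almost surely*
$$a_m:=\|\Pi_{\ell_m}(\chi(g-\eta))\|_1\to0 .$$

The third step concerns the condition
$$\lambda\to0,\qquad k/m\to0,\qquad k+\lambda m^{1/N}\to\infty.\tag{2}$$

**Step 3 (obstructions).** *If (2) fails, there is a distribution with $p\equiv1$ and smooth $\eta$ such that $\limsup_m\mathbb E|W_m|>0$, where*
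$$W_m=\{\eta\ge\tfrac34,\ u_m\le\tfrac14\}\cup\{\eta\le\tfrac14,\ u_m\ge\tfrac34\}.$$

**Theorem 1 (Sharp Bayes consistency).** *Let $N\ge1$, and let $f_m$ be an output of the penalized or the stopped estimator. The following are equivalent.*

1. *Condition (2) holds.*
2. *$\mathcal E(f_m)\to0$ almost surely, for every density $p$ and every measurable $\eta$.*
3. *$\mathbb E\,\mathcal E(f_m)\to0$ whenever $p\equiv1$ and $\eta$ is smooth.*

**Proof** Statement 2 implies statement 3 by bounded convergence. For $p\equiv1$, Chebyshev's inequality gives $\mathcal E(f_m)\ge\frac12(|W_m|-16\varepsilon_m^2)$. So statement 3 implies statement 1 by Step 3.

Now assume (2). Put $\ell_m=0$ if $k\ge\lambda m^{1/N}$. Otherwise let $\ell_m$ be the largest dyadic number not exceeding $(\lambda m^{-1/N})^{1/2}$. Along indices of the first kind, $k\to\infty$. Along those of the second kind, $\lambda m^{1/N}\to\infty$, so $\ell_m/\lambda\to0$ and $m\ell_m^N\to\infty$. By Step 2 we may fix a sample sequence with $a_m\to0$.

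Given $\delta>0$, choose Lipschitz $\phi,\psi:\mathcal X\to[0,1]$ with $\|\phi-\eta\|_1+\|\psi-\chi\|_1\le\delta$. If $\ell_m=0$, then $E(g)\le\|\psi(g-\phi)\|_1\le a_m+\delta$, and we apply Step 1(a).

If $\ell_m>0$, note that every $F$ in Step 1(b) has $|F|\le\psi\le1$. Hence, by (1),
$$\langle g-\phi,F\rangle\le\delta+\langle\chi(g-\eta),F\rangle\le\delta+a_m+\sqrt N\ell_mTV(F).$$
For large $m$ we can therefore apply Step 1(b) with $B=\delta+a_m$ and $\beta=\sqrt N\ell_m$.

Since $\Gamma$ is fixed, the two cases give $\limsup E(u_m)\le\delta$. Also $\int\chi(u_m-\eta)^2\le E(u_m)+2\delta$. As $\delta$ is arbitrary, $u_m$ and hence $f_m$ converge to $\eta$ in $L^2(\{p>0\},dx)$. Wherever $h_f\ne h_\eta$ we have $|\eta-\frac12|\le|f-\eta|$. Dominated convergence now gives
$$\mathcal E(f_m)\le\int\min\{1,2|f_m-\eta|\}\,p\,dx\to0.\qquad\blacksquare$$

The proof also allows $\lambda$ to be chosen from the data. Let $k$ be fixed and $m^{-1/N}\ll\lambda_m^-\le\lambda_m^+\ll1$, and define $\ell_m$ using $\lambda_m^-$. The estimates above are uniform over $\lambda\in[\lambda_m^-,\lambda_m^+]$. Any selection from this interval, for example by cross-validation, is thus strongly consistent.

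## 5. Rates of Convergence

In this section, except in Theorem 4(a), we fix constants $0<p_-\le1\le p_+$ and assume $p_-\le p\le p_+$. Put
$$\rho=\Big(\frac{\log m}{m}\Big)^{1/N},\qquad r=\Big(\frac km\Big)^{1/N},\qquad \mathcal A(\eta,\lambda)=\inf_{\phi:\mathcal X\to[0,1]}\big\{\|\phi-\eta\|^2+\lambda\Omega(\phi)\big\}.$$
Until Theorem 3, constants depend only on $N,p_-,p_+$. Two further steps are proved in Appendix C.

**Step 4 (bias).** *For all $N\ge1$, $m\ge2$ and $1\le k\le m$,*
$$\mathbb E\|Mh\|_q^q\le C\|h\|_q^q\quad(q=1,2),\qquad \mathbb E\|M\phi-\phi\|_1\le Cr\,TV(\phi).$$

**Step 5 (noise).** *Let $N\ge3$, $k\le\log m$ and $\nu=g-M\eta$. There is $C_0\ge1$ such that, with probability at least $1-6m^{-2}$, every BV function $F$ satisfies*
$$\langle\nu,F\rangle\le C_0\rho\,\big(TV(F)+\|F\|_1\big).$$

**Theorem 2 (Oracle inequalities).** *Let $N\ge3$, $1\le k\le\log m$ and $\lambda\ge C_0\rho$. For every measurable $\eta$,*
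$$\mathbb E\|J_\lambda g-\eta\|^2\le C\mathcal A(\eta,\lambda),\qquad \mathbb E\|S_\lambda g-\eta\|^2\le C\big(\mathcal A(\eta,\lambda)+(\rho/\lambda)^2\big).$$

**Proof** Fix $\phi:\mathcal X\to[0,1]$ with $\Omega(\phi)<\infty$. The function
$$g'=\nu+M\phi=g-M(\eta-\phi)$$
takes values in $I=[-1,2]$. On the event of Step 5, the global case of Step 1(b) applies to $g'$, with $|F|\le2$ and
$$\beta=C_0\rho,\qquad B=2C_0\rho+2\|M\phi-\phi\|_1,\qquad E(g')\le4 .$$
Step 4 and $r\le\rho\le\lambda$ give $\mathbb EB\le C\lambda\Omega(\phi)$.

Let $u'$ be the estimator computed from $g'$. By the Lipschitz property,
$$\|u-\eta\|\le\|M(\eta-\phi)\|+\|u'-\phi\|+\|\phi-\eta\|.$$
Square and take expectations, using Step 4 for the first term and Step 1(b) for the second. The exceptional event contributes at most $6m^{-2}\le6\lambda\Omega(\phi)$. Finally take the infimum over $\phi$. $\blacksquare$

For $0<s\le1$ and $\Lambda>1$, let $\mathcal C_s$ be the class of distributions with $p_-\le p\le p_+$ and
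$$\mathcal A(\eta,t)\le\Lambda t^s\quad\text{for all }0<t\le1 .$$
By lower semicontinuity, the condition for $s=1$ says exactly that $\Omega(\eta)\le\Lambda$. Smaller $s$ allows graphs of infinite volume. For $0<\gamma\le\frac14$, let $\mathcal C_{s,\gamma}$ be the subclass with $|\eta-\frac12|\ge\gamma$.

**Theorem 3 (Minimax optimality).** *Let $N\ge3$, $1\le k\le\log m$ and $\lambda=C_0\rho$. As $m\to\infty$,*
$$\sup_{\mathcal C_s}\mathbb E\|J_\lambda g-\eta\|^2\ \asymp\ \inf_{\hat f}\sup_{\mathcal C_s}\mathbb E\|\hat f-\eta\|^2\ \asymp\ \Big(\frac{\log m}m\Big)^{s/N},$$
$$\sup_{\mathcal C_{s,\gamma}}\mathbb E\,\mathcal E(J_\lambda g)\ \asymp\ \inf_{\hat f}\sup_{\mathcal C_{s,\gamma}}\mathbb E\,\mathcal E(\hat f)\ \asymp\ \Big(\frac{\log m}m\Big)^{s/N},$$
*where the infima are over all estimators. In contrast, for every $1\le k\le m$ the unregularized estimator satisfies*
$$\sup_{\mathcal C_1}\mathbb E\|g-\eta\|^2\ge c\,m^{-1/(N+1)}.$$
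*The constants may depend on $s,\Lambda,\gamma$, but the choice of $\lambda$ does not.*

**Proof** On $\mathcal C_{s,\gamma}$, a point with $h_f\neq h_\eta$ satisfies $\gamma\le|\eta-\frac12|\le|f-\eta|$. Hence $\mathcal E(f)\le(2p_+/\gamma)\|f-\eta\|^2$, and both upper bounds follow from Theorem 2. By the same inequality, both minimax lower bounds follow from the one for $\mathcal E$, proved in Appendix C.3. The last assertion is proved in Appendix C.4. $\blacksquare$

**Theorem 4 (Several classes).** *Let $f_m:\mathcal X\to[0,1]^K$ be a smooth estimator with $\mathcal P_K(f_m)\le\inf\mathcal P_K+\varepsilon_m$. All infima here are over smooth maps into $[0,1]^K$.*

*(a) If (2) holds, $\varepsilon_m\to0$ and $p>0$ almost everywhere, then the risk converges almost surely to the Bayes risk.*

*(b) If $N\ge3$, $k\le\log m$ and $\lambda\ge KC_0\rho$, then, with $C$ depending also on $K$,*
$$\mathbb E\|f_m-\eta\|^2\le C\Big(\inf_\phi\big\{\|\phi-\eta\|^2+\lambda\Omega_K(\phi)\big\}+\varepsilon_m\Big).$$

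**Proof** For smooth $\phi$ and $F=f_m-\phi$, comparison of the two penalties gives
$$\tfrac12\|F\|^2+\lambda\Omega_K(f_m)\le\langle g-\phi,F\rangle+\lambda\Omega_K(\phi)+\varepsilon_m.\tag{3}$$
Each component satisfies $|F^j|\le1$ and $TV(F^j)\le\Omega_K(f_m)+\Omega_K(\phi)$. Steps 2, 4 and 5 apply to each component of $g$.

For (a), take $\ell_m$ as in Theorem 1. Eventually $K\sqrt N\ell_m\le\lambda$. Since $\chi=1$ almost everywhere, (1) and (3) give
$$\tfrac12\|F\|^2\le\sum_j\big(a_m^j+\|\eta^j-\phi^j\|_1\big)+2\lambda\Omega_K(\phi)+\varepsilon_m .$$
Let $m\to\infty$ and then $\phi\to\eta$ in $L^2$. This shows that $\|f_m-\eta\|\to0$ almost surely. The excess risk is at most $2\int\max_j|f_m^j-\eta^j|\,p\,dx$, which tends to zero.

For (b), write $g-\phi=\nu+M(\eta-\phi)+(M\phi-\phi)$ in (3). With probability at least $1-6Km^{-2}$, Step 5 and Young's inequality give
$$\tfrac14\|F\|^2\le\|M(\eta-\phi)\|^2+\sum_j\|M\phi^j-\phi^j\|_1+3\lambda\Omega_K(\phi)+\varepsilon_m .$$
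Take expectations using Step 4, and treat the exceptional event as in Theorem 2. $\blacksquare$

## 6. Discussion

The volume penalty can replace a growing number of neighbors exactly when $\lambda\gg m^{-1/N}$. For estimating a graph of bounded volume with $N\ge3$, it does strictly better than any number of neighbors.

Some questions are not settled here. For the stopped estimator, Theorem 2 gives the rate $\rho^{2s/(2+s)}$ on $\mathcal C_s$, which we do not claim is sharp. For $N=2$, the proof of Step 5, and hence of Theorem 2, works only with $\rho$ replaced by $\rho(\log m)^{3/2}$. Theorem 4 does not say how to minimize the nonconvex penalty. We have also not treated singular feature distributions or the Riemann curvature penalty.

## References

L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

Q. Bai, S. Rosenberg and S. Sclaroff. A differential geometric approach to classification. Preprint, 2015.

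Q. Bai, S. Rosenberg, Z. Wu and S. Sclaroff. Differential geometric regularization for supervised learning of classifiers. *ICML*, 2016. Extended version: arXiv:1503.01436.

H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

M. del Álamo, H. Li and A. Munk. Frame-constrained total variation regularization for white noise regression. *Annals of Statistics*, 49(3):1318–1346, 2021.

L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

N. García Trillos and R. Murray. A new analytical approach to consistency and overfitting in regularized empirical risk minimization. *European Journal of Applied Mathematics*, 2017. arXiv:1607.00274.

Y. Giga and R. V. Kohn. Scale-invariant extinction time estimates for some singular diffusion equations. *Discrete and Continuous Dynamical Systems*, 30(2):509–535, 2011.

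A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probability Theory and Related Fields*, 2014. arXiv:1210.1715.

A. J. Hu, A. Green and R. J. Tibshirani. The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514, 2022.

A. Kontorovich and R. Weiss. A Bayes consistent 1-NN classifier. *AISTATS*, PMLR 38:480–488, 2015.

Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*. American Mathematical Society, 2001.

O. H. Madrid Padilla, J. Sharpnack, Y. Chen and D. Witten. Adaptive nonparametric regression with the $K$-nearest neighbour fused lasso. *Biometrika*, 107:293–310, 2020.

V. Sadhanala, Y.-X. Wang and R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NIPS*, 2016.

C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

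## Appendix A. Notation

We write $|A|$ for Lebesgue measure, $\mu=p\,dx$ for the feature distribution, $B(x,t)$ for a closed Euclidean ball, and $\omega$ for the volume of the unit ball. The density is extended by zero outside $\mathcal X$. Throughout, $r=(k/m)^{1/N}$.

Given the features, the variables $\zeta_i=z_i-\eta(x_i)$ are independent and centered, and each ranges over an interval of length one.

Markov's inequality applied to $2^{-\mathrm{Bin}(n,q)}$ gives
$$\Pr(\mathrm{Bin}(n,q)<a)\le2^ae^{-nq/2}.\tag{4}$$

## Appendix B. Proofs of the Steps for Theorem 1

### B.1. Step 1

We may assume $\lambda>0$. Let $f$ be an $I$-valued BV function, $w\in\partial\Omega(f)$ and $F=\psi(f-\phi)$. We claim that
$$|\langle w,h\rangle|\le TV(h)\ \text{ for all }h\in L^2,\qquad TV(F)\le\langle w,F\rangle+2\Gamma.\tag{5}$$

The first inequality follows from $\pm\langle w,h\rangle\le\Omega(f\pm h)-\Omega(f)$. In the global case, the second follows from $TV(F)\le\Omega(f)+\Omega(\phi)$ and $\Omega(f)\le\Omega(\phi)+\langle w,F\rangle$.

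In the local case, the product rule gives
$$(dx,D(f-F))=(1-\psi)(dx,Df)+\big(\psi,\ \psi\nabla\phi+(\phi-f)\nabla\psi\big)dx .$$
Hence
$$\Omega(f)-\langle w,F\rangle\le\Omega(f-F)\le\Omega(f)-\int\psi\,d|Df|+\Gamma .$$
Together with $TV(F)\le\int\psi\,d|Df|+\Gamma$, this proves (5).

*The penalized estimator.* Here $(g-u)/\lambda\in\partial\Omega(u)$. With $F=\psi(u-\phi)$, (5) gives
$$E(u)+\lambda TV(F)\le\langle g-\phi,F\rangle+2\lambda\Gamma .$$
This implies (b). It also implies (a), because $\langle g-\phi,F\rangle\le\frac12E(g)+\frac12E(u)$.

*The stopped estimator.* Put $F_t=\psi(v_t-\phi)$. By (5), for almost every $t$,
$$\tfrac{d}{dt}E(v_t)=2\langle\dot v_t,F_t\rangle\le-2\,TV(F_t)+4\Gamma.\tag{6}$$
Integration gives (a). Integrating the first inequality of (5) along the flow gives $|\langle v_t-g,h\rangle|\le t\,TV(h)$ for every $h$. Under the hypothesis of (b), therefore,
$$E(v_t)=\langle g-\phi,F_t\rangle+\langle v_t-g,F_t\rangle\le B+(\beta+t)\,TV(F_t).$$
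Combining this with (6), we obtain
$$\tfrac d{dt}\big[(\beta+t)^2(E(v_t)-B)\big]\le4(\beta+t)^2\Gamma .$$
Integrate over $[0,\lambda]$ and divide by $(\beta+\lambda)^2$. $\blacksquare$

### B.2. Step 2

Fix an integer $R\ge1$. Put $\tilde V_i=V_i\cap B(x_i,Rr)$ and
$$\tilde g(x)=\frac1k\sum_i(z_i-\eta(x))\mathbb 1_{\tilde V_i}(x),\qquad e(x)=1-\frac1k\sum_i\mathbb 1_{\tilde V_i}(x).$$
Since $|g-\eta-\tilde g|\le e$, we have
$$a_m\le Z_m:=\|\Pi_{\ell_m}(\chi\tilde g)\|_1+\|\chi e\|_1 .$$
Write $\tilde g=\tilde\nu+b$, where $\tilde\nu=k^{-1}\sum_i\zeta_i\mathbb 1_{\tilde V_i}$.

*Noise.* Conditioning on the features gives $\mathbb E\|\Pi_{\ell_m}(\chi\tilde\nu)\|^2\le\mathbb E\|\tilde\nu\|^2\le1/k$. If $\ell_m>0$, the average of $\chi\tilde\nu$ over a dyadic cube of side $\ell_m$ has the form $\sum_i\alpha_i\zeta_i$. The weights depend only on the features and satisfy
$$\sum_i\alpha_i\le1,\qquad 0\le\alpha_i\le\frac{|\tilde V_i|}{k\ell_m^N}\le\frac{\omega R^N}{m\ell_m^N}.$$
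Hence $\mathbb E\|\Pi_{\ell_m}(\chi\tilde\nu)\|^2\le\min\{1/k,\ \omega R^N/(m\ell_m^N)\}\to0$.

*Bias.* We have $|b|\le1$ and
$$\mathbb E|b(x)|\le r^{-N}\int_{B(x,Rr)}|\eta(y)-\eta(x)|\,p(y)\,dy .$$
Since $r\to0$, the right side tends to zero at every common Lebesgue point of $p$ and $p\eta$. Thus $\mathbb E\|b\|_1\to0$.

*Truncation.* With $q=\mu(B(x,Rr))$, we have $\mathbb Ee(x)\le\Pr(\mathrm{Bin}(m,q)<k)$. If $mq\ge2k$, Chebyshev's inequality bounds this by $4/(mq)$. For almost every $x$, $mq/k\to\omega R^Np(x)$. Fatou's lemma, together with the two previous estimates, gives
$$\limsup_m\mathbb EZ_m\le\int_{p>0}\min\Big\{1,\frac4{\omega R^Np(x)}\Big\}dx.\tag{7}$$

*Concentration.* Replace one training pair by another. The functions $\tilde g$ and $e$ are unchanged outside the two balls of radius $Rr$ around the old and new points. Inside these balls, each changes by at most $4/k$. So $Z_m$ changes by at most $16\omega R^N/m$. McDiarmid's inequality gives
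$$\Pr(|Z_m-\mathbb EZ_m|>t)\le2e^{-c(R,N)mt^2}.$$
By the Borel–Cantelli lemma, $\limsup a_m$ is almost surely at most the right side of (7). That quantity tends to zero as $R\to\infty$. $\blacksquare$

### B.3. Step 3

Take $p\equiv1$. If (2) fails, one of the following three cases holds along a subsequence. In the first two, $\eta$ is a smooth function equal to $1$ on a small cube $Q$ of side $\epsilon$, with $\int\eta\le2\epsilon^N$.

*Case 1: $k/m\ge\kappa>0$.* We have $g\le k^{-1}\sum_iz_i$ everywhere, and this bound has mean at most $2\epsilon^N/\kappa$. For small $\epsilon$, it is at most $\frac14$ with probability at least $\frac12$. On that event $u\le\frac14$, so $|W_m|\ge|Q|$.

*Case 2: $\lambda\ge\kappa>0$.* Put $G=\int g$. By Step 4, whose proof is independent of this one, $\mathbb EG=\mathbb E\|M\eta\|_1\le C\epsilon^N$. Thus $G\le2C\epsilon^N$ with probability at least $\frac12$.

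The first inequality of (5) with $h=1$ gives $\int u=G$. Moreover,
$$\lambda(\Omega(u)-1)\le\tfrac12\|g\|^2\le\tfrac12G .$$
For $J_\lambda$ this follows by comparison with the zero function. For $S_\lambda$, integrate $\frac d{dt}\frac12\|v_t\|^2\le1-\Omega(v_t)$ and use the monotonicity of $\Omega(v_t)$.

Let $F=(u-\frac18)_+$, so that $\|F\|_1\le G$ and $|\{F>0\}|\le8G$. The absolutely continuous part of $DF$ vanishes almost everywhere on $\{F=0\}$. Hence $|\{F=0\}|+TV(F)\le\Omega(F)\le\Omega(u)$, which gives
$$TV(F)\le\Big(8+\frac1{2\kappa}\Big)G .$$
Take $\sqrt\epsilon$ dyadic and apply (1) at that scale. On the event $G\le2C\epsilon^N$,
$$\int_QF\le\sqrt{N\epsilon}\;TV(F)+|Q|\,\epsilon^{-N/2}G\le C(\kappa,N)\sqrt\epsilon\,|Q| .$$
For small $\epsilon$ this is at most $|Q|/16$. Then $u\le\frac14$ on at least half of $Q$, so $\mathbb E|W_m|\ge|Q|/4$.

*Case 3: $k+\lambda m^{1/N}\le L$.* Take $\eta\equiv\frac14$ and $H=640\cdot2^NL$. For large $m$, choose a dyadic $\ell$ with $H\le\ell m^{1/N}<2H$. For a dyadic cube $Q$ of side $\ell$, let $Q^+$ be the set of points of $\mathcal X$ within distance $\sqrt N\ell$ of $Q$.

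Consider the event that $Q^+$ contains exactly $k$ training points, all lying in $Q$ and all with label $1$. Since $m\ell^N\ge4k$ and $m|Q^+|$ is bounded, for large $m$ its probability is
$$\binom mk(\ell^N/4)^k(1-|Q^+|)^{m-k}\ge(1-|Q^+|)^m\ge c(L,N)>0 .$$
On this event $g=1$ on $Q$.

Let $Q'$ be the concentric cube of side $\ell/2$. Apply Step 1(a) with $\phi\equiv1$ and a cutoff $\psi$ supported in $Q$, equal to $1$ on $Q'$, with $|\nabla\psi|\le4/\ell$. Then $E(g)=0$ and $\Gamma\le5\ell^{N-1}$, so
$$\int_{Q'}(u-1)^2\le20\lambda\ell^{N-1}\le20(L/H)\ell^N=|Q'|/32 .$$
Thus $u\ge\frac34$ on at least half of $Q'$. Summing over $Q$ gives $\mathbb E|W_m|\ge2^{-N-1}c(L,N)$. $\blacksquare$

## Appendix C. Proofs for the Rates

### C.1. Step 4

For $x,y\in\mathcal X$ we have $q:=\mu(B(x,|x-y|))\ge c|x-y|^N$. By (4), after decreasing $c$,
$$\Pr(x\in V_1\mid x_1=y)=\Pr(\mathrm{Bin}(m-1,q)<k)\le\min\big\{1,e^{k(1-c|x-y|^N/r^N)}\big\}\le e^{1-c|x-y|^N/r^N}.$$
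Put $\mathcal K(\xi)=p_+r^{-N}e^{1-c|\xi|^N/r^N}$, so that $\int\mathcal K\le C$ and $\int|\xi|\mathcal K(\xi)\,d\xi\le Cr$. Every measurable $\Phi\ge0$ then satisfies
$$\mathbb E\,\frac1k\sum_i\int_{V_i}\Phi(x,x_i)\,dx\le\iint_{\mathcal X^2}\Phi(x,y)\,\mathcal K(x-y)\,dx\,dy .$$
For the first assertion, use Jensen's inequality with $\Phi=|h(y)|$ or $\Phi=|h(y)|^2$. For the second, take $\Phi=|\phi(y)-\phi(x)|$ and use the translation estimate on the convex set $\mathcal X$:
$$\int_{\mathcal X\cap(\mathcal X-\xi)}|\phi(x+\xi)-\phi(x)|\,dx\le|\xi|\,TV(\phi).\qquad\blacksquare$$

### C.2. Step 5

Bounding every cell $V_i$ by the largest one would cost a logarithmic factor. Instead, at each scale we discard a small region where the training points are sparse.

Fix $A\ge1$ with $A^Np_-\ge4(N+2)$. If $A\rho>1$, the assertion follows from $|\nu|\le1$ once $C_0\ge A$. Otherwise let $d_0$ be the smallest dyadic number at least $A\rho$. Put $d_j=2^jd_0$ for $0\le j\le j_*$, where $d_{j_*}=1$. We show that, with probability at least $1-6m^{-2}$,
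$$\|\Pi_{d_j}\nu\|_\infty\le C\sqrt{1+j}\;2^{-jN/2}\qquad(0\le j\le j_*).\tag{8}$$

Fix a dyadic cube $Q$ of side $d_j$, and put $\theta=2^{jN}$. Let $\sigma$ be the smallest dyadic number at least $A((k+j)/m)^{1/N}$. Since $k+j\le\theta\log m$, we have $\sigma\le d_j$. Divide $Q$ into $n=(d_j/\sigma)^N$ cubes of side $\sigma$. Call one of them *sparse* if it contains fewer than $k$ training points.

*The sparse region.* Let $b=\lceil n/\theta\rceil$. A union of $b$ sparse cubes contains fewer than $bk$ points. By (4) and $\binom nb\le(e\theta)^b$, the probability that at least $b$ cubes are sparse is at most
$$\big(e\theta\,2^ke^{-mp_-\sigma^N/2}\big)^b\le e^{-mp_-b\sigma^N/4}\le e^{-mp_-d_0^N/4}\le m^{-3}.$$
Here we used $\log(e\theta2^k)\le(N+2)(k+j)\le mp_-\sigma^N/4$ and $b\sigma^N\ge d_0^N$. Outside this event, the sparse cubes occupy at most a fraction $1/\theta$ of $Q$. They then contribute at most $1/\theta$ in absolute value to the average of $\nu$ over $Q$.

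*The remaining region.* Let $Q^\circ$ be the union of the other cubes. Its contribution to that average is $\sum_i\alpha_i\zeta_i$, where $\alpha_i=|Q^\circ\cap V_i|/(k|Q|)$. Every point of $Q^\circ$ has its $k$ nearest neighbors within distance $\sqrt N\sigma$. Hence
$$\sum_i\alpha_i\le1,\qquad \sum_i\alpha_i^2\le\max_i\alpha_i\le\frac{\omega(\sqrt N\sigma)^N}{kd_j^N}\le\frac{C(1+j)}{\theta\log m}.$$
Given the features, Hoeffding's inequality yields $|\sum_i\alpha_i\zeta_i|\le C\sqrt{(1+j)/\theta}$ except with probability $2m^{-3}$.

There are at most $2d_0^{-N}\le2m$ cubes $Q$ over all scales. A union bound proves (8).

*Summation over scales.* Decompose
$$F=(F-\Pi_{d_0}F)+\sum_{j<j_*}\Pi_{d_j}(F-\Pi_{d_{j+1}}F)+\Pi_1F .$$
The projections are self-adjoint, so (1), (8) and $|\nu|\le1$ give
$$\langle\nu,F\rangle\le Cd_0\,TV(F)\Big(1+\sum_{j<j_*}\sqrt{1+j}\;2^{j(1-N/2)}\Big)+C\sqrt{1+j_*}\;2^{-j_*N/2}\|F\|_1 .$$
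For $N\ge3$ the sum is bounded, and the last coefficient is at most $C2^{-j_*}=Cd_0$. Since $d_0<2A\rho$, Step 5 follows. $\blacksquare$

### C.3. The minimax lower bound

Take $p\equiv1$ and $m$ large. Fix $\kappa\in(0,1]$ with $N\kappa\le\Lambda-1$ and $\kappa^N\log3\le s/(8N)$. Choose a dyadic $\ell\in(\kappa\rho/2,\kappa\rho]$, and let $D$ be the least power of two with $D\ge\ell^{-s}/\kappa$. For large $m$, $D$ divides $\ell^{-N}$ and $\log D\ge\frac s{2N}\log m$.

Group the dyadic cubes of side $\ell$ into blocks of $D$ cubes. Independently in each block, select one cube uniformly at random. Let $U$ be the union of the selected cubes, and put $\eta=\frac14+\frac12\mathbb 1_U$. Then $|U|=1/D\le\kappa\ell^s$.

These distributions belong to $\mathcal C_{s,\gamma}$. For $t\ge\ell$, the choice $\phi\equiv\frac14$ gives $\mathcal A(\eta,t)\le\kappa\ell^s+t\le\Lambda t^s$. For $t<\ell$, the choice $\phi=\eta$ gives $\mathcal A(\eta,t)\le t(1+N\kappa\ell^{s-1})\le\Lambda t^s$.

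For an estimator $\hat f$, put $\hat U=\{h_{\hat f}=1\}$, so that $\mathcal E(\hat f)=\frac12|\hat U\triangle U|$. In each block, guess a cube $\hat Q$ maximizing $|\hat U\cap\hat Q|$. If it differs from the selected cube $Q$, the block contributes at least $|Q\setminus\hat U|+|\hat U\cap\hat Q|\ge\ell^N$ to $|\hat U\triangle U|$.

Condition on the selections in all other blocks. The Kullback–Leibler divergence between the laws of the training set under two different selections in this block is $m\ell^N\log3\le\frac s{8N}\log m$. By Fano's inequality, the guess is wrong with probability at least
$$1-\frac{m\ell^N\log3+\log2}{\log D}\ge\frac12$$
for large $m$. There are $\ell^{-N}/D$ blocks, so the average excess risk is at least $1/(4D)\ge c\rho^s$. $\blacksquare$

### C.4. The unregularized estimator

Take $p\equiv1$. For $\eta\equiv\frac12$ we have $\mathbb E\|g-\eta\|^2=1/(4k)$.

Next take $\eta=\tau\mathbb 1_{x^1>1/2}$ with $\tau=\min\{1,\Lambda-1\}$, so that $\Omega(\eta)=1+\tau\le\Lambda$. Let $t=c_1r$, where $0<c_1\le\frac14$ and $\omega(2c_1)^N\le\frac12$. Fix $x$ with $\frac12-t<x^1<\frac12$, and let $R$ be the distance to its $(k+1)$-st neighbor, with $R=\sqrt N$ if $k=m$. Markov's inequality gives $\Pr(R\ge2t)\ge\frac12$.

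Given $R$, the $k$ nearest neighbors, listed in random order, are independent and uniform in $B(x,R)\cap\mathcal X$. If $R\ge2t$, this ball contains the ball of radius $R/2$ around the projection of $x$ onto $\{x^1=\frac12\}$. At least a fraction $c_N>0$ of $B(x,R)\cap\mathcal X$ then lies in $\{x^1>\frac12\}$. Hence $\mathbb Eg(x)\ge c_N\tau/2$, although $\eta(x)=0$. Integrating over the strip gives $\mathbb E\|g-\eta\|^2\ge cr$.

The claim follows because $\max\{1/k,(k/m)^{1/N}\}\ge m^{-1/(N+1)}$. $\blacksquare$
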